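\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A short proof of the Katz--Mironchenko theorem on
event-triggered control of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz and Mironchenko studied linear systems on Hilbert spaces with a bounded
input operator and a compact stabilizing feedback, which acts through a
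globally Lipschitz nonlinearity with a small sector bound. They proved that an
event-triggered controller with a short waiting time yields uniform global
asymptotic stability, provided that all iterates of a certain comparison
function obey a $\KL$ bound. We give a short, self-contained proof. The
hypothesis forces the Lyapunov function to drop across every waiting interval,
and the theorem follows by adding up the decrements. In particular, the
hypothesis can be replaced by one scalar inequality. If the trigger is built
from a particular equivalent norm and the waiting time is small enough, the
hypothesis can be omitted and the decay is exponential.
\end{abstract}

\section{Introduction}

An event-triggered (ET) controller keeps its output constant until a condition
on the state calls for an update. In the design of Tabuada \cite{Tab07}, this
condition compares the sampling error with the decay rate of an input-to-state
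stability (ISS) Lyapunov function. The switching scheme of Selivanov and
Fridman \cite{SeF16} waits for a fixed time after each update before it starts
to monitor the condition. This excludes Zeno behavior, but the Lyapunov
function may grow while the controller waits.

In infinite dimensions, Logemann, Rebarber and Townley \cite{LRT03} proved
that, for bounded input operators, a compact stabilizing feedback remains
stabilizing under fast periodic sampling. Wakaiki and Sano treated compact
feedback with norm-based triggers \cite{WaS20}, including Lipschitz
perturbations and an enforced minimal inter-event time \cite{WaS19}. Other
triggers for abstract linear systems are analyzed in \cite{BaE25,BBE26}.

Our subject is the main result of Katz and Mironchenko
\cite[Theorem~1]{KaM25}, whose trigger is built from an arbitrary continuous
coercive ISS Lyapunov function $V$. It asserts uniform global asymptotic
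stability (UGAS) under a $\KL$ bound on the iterates of a comparison function.
The proof in \cite{KaM25}, which is the only one we know, propagates estimates
through these iterates for regular initial states and extends them to all
states by density. It then obtains uniform attractivity from a case distinction
on the number of events, and concludes by a general characterization of UGAS.
The density step is delicate, since the event times move with the initial
state. For a different trigger, the same step requires a separate continuous
dependence result \cite[Theorem~3.11]{WaS20}.

\textbf{Contribution.}
We prove \cite[Theorem~1]{KaM25} in full generality by a direct Lyapunov
argument. The key observation is that its hypothesis, evaluated for monitoring
intervals of length zero, already makes $V$ drop across each waiting interval.
Outside these intervals, $V$ therefore decreases like an ordinary strict
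Lyapunov function, and a single summation gives the $\KL$ estimate. We need no
propagation through the iterates, no case distinction on the number of events,
and no characterization of UGAS. Density is applied to an equation with a
constant input, so event times are never perturbed. The use of Lyapunov
functions that decrease only along a subset of times is classical
\cite{AeP98,YMH98}; our point is that the hypothesis of \cite{KaM25} produces
such a function.

The whole argument consists of Lemma~\ref{lem:hold} and the proof of
Theorem~\ref{thm:main} in Section~\ref{sec:ET}. The statement of the theorem
refers to a sampled-data estimate and to a Lyapunov function. So that nothing
rests on results of \cite{KaM25}, Propositions~\ref{prop:SD} and
\ref{prop:ISS} show that both exist when the sector bound is small. These two
propositions use known ideas from \cite{LRT03,WaS20,MiW18,KaM25}.
Corollary~\ref{cor:exp} and the example in Section~\ref{sec:ex} are
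by-products.

\smallskip
\textbf{Notation.}
We write $\R_+:=[0,\infty)$, $\N_0:=\N\cup\{0\}$ and $r_+:=\max\{r,0\}$.
Hilbert space norms and operator norms are all denoted by $\|\cdot\|$, and
$\mathcal{B}(U,H)$ is the space of bounded linear maps $U\to H$. The class
$\mathcal{K}$ consists of the continuous, strictly increasing functions
$\R_+\to\R_+$ vanishing at $0$, and $\Kinf$ of its unbounded members. The class
$\mathcal{L}$ consists of the continuous functions $\R_+\to\R_+$ that decrease
to $0$. A continuous function on $\R_+^2$ is of class $\KL$ if it is of class
$\mathcal{K}$ in the first variable and decreases to $0$ in the second.
Finally, $D^+$ is the upper right Dini derivative. We use the standard fact
that a continuous function $W$ with $D^+W\le0$ on an interval is nonincreasing
there.

\section{Problem formulation}

Let $H$ and $U$ be Hilbert spaces, let $A$ generate a $C_0$-semigroup
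$\{T(t)\}_{t\ge0}$ on $H$, and let $B\in\mathcal{B}(U,H)$ and $f:U\to U$. We
study mild solutions of
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bf(u(t)),\qquad x(0)=x_0\in H .
\end{equation}
The following two assumptions are in force throughout.

\begin{assumption}\label{as:F}
The operator $F\in\mathcal{B}(H,U)$ is compact, and there are $N\ge1$ and
$\xi>0$ such that the semigroup generated by $A+BF$ satisfies
$\|T_{BF}(t)\|\le Ne^{-\xi t}$ for $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:f}
The map $f\circ F$ is globally Lipschitz, and
\[
\|f(Fx)-Fx\|\le\theta_f\|x\|,\qquad x\in H,
\]
where $\theta_f>0$ is so small that $\ell:=\xi-N\|B\|\theta_f>0$.
\end{assumption}

In \cite[Theorem~1]{KaM25}, the sector bound satisfies
$MN\|B\|\theta_f<\xi$, where $M\ge1$ is the overshoot constant of $T$. This
implies $\ell>0$.

As in \cite{LRT03}, we use the norm
$\nn{x}:=\sup_{t\ge0}e^{\xi t}\|T_{BF}(t)x\|$, for which
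\[
\|x\|\le\nn{x}\le N\|x\|,\qquad \nn{T_{BF}(t)x}\le e^{-\xi t}\nn{x}.
\]
For continuous $g:\R_+\to H$, a mild solution of $\dot y=Ay+g$ is also a mild
solution of $\dot y=(A+BF)y+(g-BFy)$. Indeed, if $y(0)\in\dom(A)$ and
$g\in C^1$, then $y$ solves both equations classically, and the general case
follows by density. Variation of constants thus gives
\begin{equation}\label{eq:voc}
\nn{y(t)}\le e^{-\xi t}\nn{y(0)}+N\int_0^t\|g(s)-BFy(s)\|\dd s .
\end{equation}

\section{Sampled-data stabilization of \eqref{eq:sys}}

For $\tau>0$, consider the periodic controller
\begin{equation}\label{eq:SD}
u(t)=Fx(k\tau),\qquad t\in[k\tau,(k+1)\tau),\ k\in\N_0 .
\end{equation}
The main theorem involves constants $G\ge1$ and $\chi>0$ such that all
solutions of \eqref{eq:sys}, \eqref{eq:SD} satisfy
\begin{equation}\label{eq:SDest}
\|x(t)\|\le Ge^{-\chi t}\|x_0\|,\qquad t\ge0 .
\end{equation}
Their existence for small $\tau$ is \cite[Corollary~1]{KaM25}. We derive it by
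the method of \cite[Lemma~3.5 and Theorem~4.1]{WaS20}, whose compactness
argument goes back to \cite{LRT03}.

\begin{prop}\label{prop:SD}
Let Assumptions~\ref{as:F} and \ref{as:f} hold. For each $\chi\in(0,\ell)$
there is $\tau_*>0$ such that, for $\tau\in(0,\tau_*)$, all solutions of
\eqref{eq:sys}, \eqref{eq:SD} satisfy
\begin{equation}\label{eq:SDnorm}
\nn{x(t)}\le e^{-\chi t}\nn{x_0},\qquad t\ge0 .
\end{equation}
In particular, \eqref{eq:SDest} holds with $G=N$.
\end{prop}

\begin{proof}
Let $y$ solve $\dot y=Ay+g$, $y(0)=x_0$, with the constant $g:=Bf(Fx_0)$. Then
\[
F(y(s)-x_0)=F(T(s)-I)x_0+F\int_0^sT(r)g\dd r .
\]
On a Hilbert space, the adjoint semigroup is strongly continuous
\cite[Corollary~1.10.6]{Paz83}, so $T(s)^*\to I$ uniformly on compact sets as
$s\to0^+$. Since $F^*$ is compact,
\[
\|F(T(s)-I)\|=\|(T(s)^*-I)F^*\|\to0 .
\]
Also $\|g\|\le\|B\|(\|F\|+\theta_f)\|x_0\|$. Hence
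$\|F(y(s)-x_0)\|\le o(1)\|x_0\|$, with $o(1)$ independent of $x_0$, and so
\[
\|g-BFy(s)\|\le\|B\|\big(\theta_f+o(1)\big)\|x_0\| .
\]
By \eqref{eq:voc}, $\nn{y(t)}\le(1-\ell t+o(t))\nn{x_0}$. As $\chi<\ell$, the
factor is at most $e^{-\chi t}$ on some interval $[0,\tau_*]$. Applying this on
successive sampling intervals gives \eqref{eq:SDnorm}.
\end{proof}

\section{Event-based stabilization of \eqref{eq:sys}}\label{sec:ET}

\subsection{Disturbed closed-loop system}

Let $\mathfrak{D}$ be the set of locally Lipschitz functions $\R_+\to H$. Since
$f\circ F$ is globally Lipschitz, the equation
\begin{equation}\label{eq:dist}
\dot x(t)=Ax(t)+Bf(Fx(t))+d(t),\qquad x(0)=x_0,
\end{equation}
has a unique mild solution $\phi(\cdot;x_0,d)$ on $\R_+$ for all $x_0\in H$ and
$d\in\mathfrak{D}$ \cite[Theorem~6.1.2]{Paz83}.

\begin{definition}
A \emph{coercive ISS Lyapunov function} for \eqref{eq:dist} is a continuous map
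$V:H\to\R_+$ for which there are $\psi_1,\psi_2,\alpha,\gamma\in\Kinf$ with
\begin{gather}
\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|),\label{eq:coer}\\
D^+V(\phi(t;x,d))\big|_{t=0}\le-\alpha(V(x))+\gamma(\|d(0)\|)\label{eq:diss}
\end{gather}
for all $x\in H$ and $d\in\mathfrak{D}$.
\end{definition}

The following variant of \cite[Proposition~2]{KaM25} provides such a function.
For linear systems, the construction appears in \cite{MiW18}.

\begin{prop}\label{prop:ISS}
Under Assumptions~\ref{as:F} and \ref{as:f}, $V=\nn{\cdot}$ is a coercive ISS
Lyapunov function for \eqref{eq:dist}, with $\psi_1(r)=r$,
$\psi_2(r)=\gamma(r)=Nr$ and $\alpha(r)=\ell r$.
\end{prop}

\begin{proof}
Only \eqref{eq:diss} needs proof. For $y=\phi(\cdot;x,d)$, \eqref{eq:voc} gives
\[
\nn{y(t)}\le e^{-\xi t}\nn{x}
+N\!\int_0^t\!\big(\|B\|\theta_f\nn{y(s)}+\|d(s)\|\big)\dd s .
\]
Subtract $\nn{x}$, divide by $t$ and let $t\to0^+$.
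\end{proof}

When the input is held constant, the sampling error plays the role of $d$, but
it need not belong to $\mathfrak{D}$. The next lemma deals with this.

\begin{lemma}\label{lem:hold}
Let $V$ be a coercive ISS Lyapunov function for \eqref{eq:dist}. For $z,b\in H$
put
\[
y(t):=T(t)z+\int_0^tT(s)b\dd s,\qquad d(t):=b-Bf(Fy(t)).
\]
Then the following function is nonincreasing on $\R_+$:
\[
W(t):=V(y(t))+\int_0^t\big[\alpha(V(y(s)))-\gamma(\|d(s)\|)\big]\dd s .
\]
\end{lemma}

\begin{proof}
If $z\in\dom(A)$, then $\dot y(t)=T(t)(Az+b)$ is continuous, so
$d\in\mathfrak{D}$. As $b=Bf(Fy)+d$, we have
$y(t+\cdot)=\phi(\cdot;y(t),d(t+\cdot))$ for each $t\ge0$. Thus \eqref{eq:diss}
gives $D^+W\le0$, and $W$ is nonincreasing.

For general $z$, take $z_n\in\dom(A)$ with $z_n\to z$ and keep $b$ fixed. The
corresponding functions $y_n=y+T(\cdot)(z_n-z)$ converge to $y$ uniformly on
bounded intervals. There the integrands converge pointwise, and they are
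uniformly bounded by \eqref{eq:coer} and the Lipschitz property of $f\circ F$.
So $W$ is a pointwise limit of nonincreasing functions.
\end{proof}

\subsection{Switching-based ET mechanism}

\begin{assumption}\label{as:V}
$V$ is a coercive ISS Lyapunov function for \eqref{eq:dist}, with associated
functions $\psi_1,\psi_2,\alpha,\gamma$.
\end{assumption}

Fix $\sigma\in(0,1)$ and any $\tau>0$, $G\ge1$, $\chi>0$ for which
\eqref{eq:SDest} holds, and put $q:=Ge^{-\chi\tau}$. Neither these constants
nor $V$ have to be the ones constructed above. The controller of \cite{KaM25}
is given by $t_0:=0$ and
\begin{equation}\label{eq:ET}
\begin{aligned}
u(t)&=Fx(t_k),\qquad t\in[t_k,t_{k+1}),\\
t_{k+1}&=\inf\big\{t\ge t_k+\tau:\\
&\qquad\qquad\gamma(\|d_k(t)\|)\ge\sigma\alpha(V(x(t)))\big\}.
\end{aligned}
\end{equation}
Here $d_k(t):=Bf(Fx(t_k))-Bf(Fx(t))$, and the condition is tested along the
solution with the input held at $Fx(t_k)$. If the set is empty, then
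$t_{k+1}=\infty$ and the sequence stops. Since $t_{k+1}\ge t_k+\tau$, the
solution is defined on all of $\R_+$. For $t_k<\infty$, we call
$(t_k,t_k+\tau)$ a \emph{waiting interval} and $[t_k+\tau,t_{k+1}]\cap\R_+$ a
\emph{monitoring interval}.

To state the hypothesis of \cite{KaM25}, let $\kappa\in\KL$ be such that every
continuous $y:\R_+\to\R_+$ satisfies the implication
\begin{equation}\label{eq:kappa}
D^+y\le-(1-\sigma)\alpha(y)\ \Longrightarrow\ y\le\kappa(y(0),\cdot).
\end{equation}
Such a $\kappa$ exists by \cite[Proposition~A.35]{Mir23}. For $m,n\ge0$ put
\[
\rho(m,n):=\psi_1^{-1}\big(\kappa(\psi_2(qm),n)\big),
\]
and define $\mathcal{R}^{(1)}(m,\{n_1\}):=\rho(m,n_1)$ and, for $k\ge2$,
\[
\mathcal{R}^{(k)}(m,\{n_j\}_{j=1}^k)
:=\rho\big(\mathcal{R}^{(k-1)}(m,\{n_j\}_{j=1}^{k-1}),n_k\big).
\]
Apart from its last sentence, the following is \cite[Theorem~1]{KaM25}.

\begin{theorem}\label{thm:main}
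Let Assumptions~\ref{as:F}--\ref{as:V} hold, let $\sigma\in(0,1)$, and let
$\tau,G,\chi$ satisfy \eqref{eq:SDest}. Suppose that, for some $\mu\in\KL$ and
$\omega\in\mathcal{L}$,
\begin{equation}\label{eq:hyp}
\mathcal{R}^{(k)}(m,\{n_j\}_{j=1}^k)
\le\mu\Big(\omega(k)m,\max_{1\le j\le k}n_j\Big)
\end{equation}
for all $k\in\N$ and $m,n_1,\dots,n_k\ge0$. Then \eqref{eq:sys},
\eqref{eq:ET} is UGAS: for some $\nu\in\KL$,
\[
\|x(t)\|\le\nu(\|x_0\|,t),\qquad x_0\in H,\ t\ge0 .
\]
The conclusion remains true if \eqref{eq:hyp} is replaced by its consequence
\begin{equation}\label{eq:onestep}
\psi_2(qm)<\psi_1(m)\qquad\text{for all }m>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: \eqref{eq:hyp} implies \eqref{eq:onestep}.}
Taking $y(t)=(r-\alpha(r)t)_+$ in \eqref{eq:kappa} shows that
$\kappa(r,0)\ge r$. So if \eqref{eq:onestep} fails at some $m>0$, then
$\rho(m,0)\ge m$. As $\rho(\cdot,0)$ is increasing, we get the contradiction
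\[
m\le\mathcal{R}^{(k)}(m,\{0\}_{j=1}^k)\le\mu(\omega(k)m,0)\to0,
\qquad k\to\infty .
\]
From now on we use only \eqref{eq:onestep}. It shows that the continuous
function
\[
a(r):=\min\Big\{(1-\sigma)\alpha(r),\
\frac{r-\psi_2(q\psi_1^{-1}(r))}{\tau}\Big\}
\]
is positive for $r>0$. Clearly $a(0)=0$.

\emph{Step 2: adding up the decrements.}
Let $x_0\in H$ and $v(t):=V(x(t))$. On $[t_k,t_k+\tau]$, the state follows the
sampled-data solution starting from $x(t_k)$. By \eqref{eq:SDest} and
\eqref{eq:coer},
\begin{equation}\label{eq:wait}
v(t_k+\tau)\le\psi_2\big(q\psi_1^{-1}(v(t_k))\big)\le v(t_k)-\tau a(v(t_k)).
\end{equation}
On $[t_k+\tau,t_{k+1})$ we have $\gamma(\|d_k\|)\le\sigma\alpha(v)$ by
\eqref{eq:ET}. Lemma~\ref{lem:hold} with $z=x(t_k)$ and $b=Bf(Fx(t_k))$
therefore gives, for $s\le t$ in this monitoring interval,
\begin{equation}\label{eq:monitor}
v(t)\le v(s)-(1-\sigma)\int_s^t\alpha(v(r))\dd r .
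\end{equation}
Let $\Theta$ be $\R_+$ with all (open) waiting intervals removed. By
\eqref{eq:wait} and \eqref{eq:monitor}, $v$ is nonincreasing on $\Theta$. Fix
$t\in\Theta$. Then $v$ maps $\Theta\cap[0,t]$ into $[v(t),v(0)]$; let $c$ be
the minimum of $a$ on the latter interval. Now $[0,t]$ is made up of finitely
many complete waiting intervals and pieces of monitoring intervals. By
\eqref{eq:wait} and \eqref{eq:monitor}, $v$ drops across each of them by at
least $c$ times its length. Summing gives
\begin{equation}\label{eq:sum}
v(t)+t\min_{[v(t),v(0)]}a\le v(0),\qquad t\in\Theta .
\end{equation}

\emph{Step 3: solving \eqref{eq:sum} for $v(t)$.}
The function
\[
\Lambda(p,r,t):=p-r+t\min_{[p,r]}a,\qquad 0\le p\le r,\ t\ge0,
\]
is continuous and strictly increasing in $p$, and
$\Lambda(0,r,t)=-r\le0\le\Lambda(r,r,t)$. It thus has a unique zero
$p=\beta(r,t)\in[0,r]$, which by uniqueness depends continuously on $(r,t)$.
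Moreover, $\Lambda$ is strictly decreasing in $r$, and for $p>0$ it increases
to $\infty$ in $t$. Hence $\beta\in\KL$, and \eqref{eq:sum} says that
$v(t)\le\beta(v(0),t)$ on $\Theta$.

For any $t\ge0$, let $s$ be the last point of $\Theta$ in $[0,t]$. Either
$s=t$, or $s=t_k<t<t_k+\tau$ for some $k$. So $s\ge(t-\tau)_+$, and
\eqref{eq:SDest}, \eqref{eq:coer} give
\[
\|x(t)\|\le G\|x(s)\|
\le G\psi_1^{-1}\big(\beta(\psi_2(\|x_0\|),(t-\tau)_+)\big).
\]
Adding $e^{-t}\|x_0\|$ to the right-hand side, to make the decrease in $t$
strict, we obtain the required $\nu\in\KL$.
\end{proof}

\begin{remark}\label{rem:q}
If $H\ne\{0\}$, then $\psi_1\le\psi_2$, so \eqref{eq:onestep} forces $q<1$.
Hence \eqref{eq:hyp} can hold only if one sampling step shrinks the original
norm of every nonzero state.
\end{remark}

For the Lyapunov function of Proposition~\ref{prop:ISS} and a short waiting
time, this restriction disappears.

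\begin{corollary}\label{cor:exp}
Let Assumptions~\ref{as:F} and \ref{as:f} hold, let $\chi$ and $\tau<\tau_*$ be
as in Proposition~\ref{prop:SD}, and let $\sigma\in(0,1)$. In \eqref{eq:ET},
take $V,\alpha,\gamma$ from Proposition~\ref{prop:ISS}. Then, with
$\lambda:=\min\{\chi,(1-\sigma)\ell\}$, all solutions of \eqref{eq:sys},
\eqref{eq:ET} satisfy
\[
\|x(t)\|\le Ne^{-\lambda t}\|x_0\|,\qquad t\ge0 .
\]
\end{corollary}

\begin{proof}
Let $v(t):=\nn{x(t)}$. By \eqref{eq:SDnorm},
$e^{\lambda t}v(t)\le e^{\lambda t_k}v(t_k)$ on $[t_k,t_k+\tau]$. Inequality
\eqref{eq:monitor} was derived without \eqref{eq:hyp} or \eqref{eq:onestep},
and it gives $D^+v\le-\lambda v$ on $[t_k+\tau,t_{k+1})$. So
$e^{\lambda t}v(t)$ is nonincreasing on each monitoring interval. By induction
on $k$, $e^{\lambda t}v(t)\le v(0)$ for all $t\ge0$.
\end{proof}

\section{Example}\label{sec:ex}

We consider an instance of the reaction-diffusion equation in
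\cite[Section~V]{KaM25}. Let $H=L_2(0,\pi)$, $U=\R$,
$e_j(x)=\sqrt{2/\pi}\sin(jx)$, and
\begin{equation}\label{eq:heat}
\begin{aligned}
&w_t=w_{xx}+2w+(e_1+2e_2)f(u(t)),\\
&w(t,0)=w(t,\pi)=0,
\end{aligned}
\end{equation}
where $f:\R\to\R$ is globally Lipschitz and $|f(r)-r|\le|r|/25$. Thus
$Ae_j=(2-j^2)e_j$ and $Bu=(e_1+2e_2)u$. We write $w_j:=\langle w,e_j\rangle$
and use the rank-one feedback $Fw:=-2w_1$.

\begin{prop}
For all sufficiently small $\tau>0$ and all $\sigma\in(0,1)$, the controller of
Corollary~\ref{cor:exp} stabilizes \eqref{eq:heat} exponentially, although
\eqref{eq:hyp} fails for every admissible choice of $V$, $G$, $\chi$ and
$\kappa$.
\end{prop}

\begin{proof}
The trajectories of $T_{BF}$ are given by $w_1(t)=e^{-t}w_1(0)$,
\[
w_2(t)=e^{-2t}w_2(0)-4(e^{-t}-e^{-2t})w_1(0),
\]
and $w_j(t)=e^{(2-j^2)t}w_j(0)$ for $j\ge3$. So Assumption~\ref{as:F} holds
with $N=5$ and $\xi=1$. As $\|B\|=\sqrt5$, Assumption~\ref{as:f} holds with
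$\theta_f=2/25$ and $\ell=1-2/\sqrt5>0$. Hence Corollary~\ref{cor:exp} applies.

Now start from $w^0=e_1-e_2\in\dom(A)$ and hold the input at $Fw^0=-2$. Then
\[
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\|w(t)\|^2\Big|_{t=0}
=-1-f(-2)\ge\frac{23}{25}.
\]
Thus $\|w(\tau)\|>\|w^0\|$ for all small $\tau>0$, and \eqref{eq:hyp} fails by
Remark~\ref{rem:q}.
\end{proof}

\end{document}
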